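# The sample complexity of worst-case identification of lightly damped linear systems of finite order

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study $\ell_1$ identification of real linear systems of order $d\ge2$ whose poles have modulus at most $1-1/N$. The input is bounded by 1 and the measurement noise by $\delta$. Let $r=\lfloor d/2\rfloor$. For fixed $d$ and $K>1$, with $2r/K$ not an integer, we show that the shortest input guaranteeing an uncertainty set of diameter at most $2K\delta$ has length $N^{1+\lceil 2r/K\rceil+o(1)}$ as $N\to\infty$. For $K$ close enough to 1, letting the input depend on past measurements lowers the exponent from $1+2r$ to $1+r$. We also allow the order to grow. Whenever $2\le K\le d\le\sqrt N$, the exponent lies between constant multiples of $\Psi$ and $\Psi\log^3(2\Psi)$, where $\Psi=1+d/K^2+\sqrt{d\min\{d,\log N\}}/K$. In this range, the exponent stays bounded exactly when $K$ is at least of order $\sqrt{d\min\{d,\log N\}}$.

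**Keywords:** Worst-case identification; sample complexity; bounded noise; finite-order systems; adaptive experiments.

## 1. Introduction

Robust control needs a model together with a guaranteed bound on its error. Worst-case identification supplies such a bound from data corrupted by noise of magnitude at most $\delta$. The best achievable error is governed, within a factor of 2, by the diameter of the set of plants consistent with the data [13,14]. For impulse responses of length $N$, Dahleh, Theodosopoulos and Tsitsiklis [2] proved that an $\ell_1$ diameter of $2K\delta$ requires an input whose length is exponential in $N$, and they found the exponent for every $K$. Related lower bounds appear in [7,11]. In the $\mathcal H_\infty$ norm the required length is quadratic [5].

In an FIR model, the memory and the number of parameters coincide. In a flexible structure or a resonant circuit they do not: a few lightly damped modes produce a very long response. It is therefore important to know which of the two causes the exponential cost. Harrison, Partington and Ward [4] showed that, for rational models with poles in a fixed region, the $\ell_1$ complexity is exponential in the order. To our knowledge, its growth as the poles approach the unit circle, and the dependence of that growth on the accuracy, have not been determined. Recent work on experiment design under bounded noise, such as [12], concerns the accuracy of state-space matrices. Under Gaussian noise, signals of order $d$ are almost as easy to estimate as $d$-sparse vectors [9].

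This paper treats systems of order $d$ with time constants at most $N$. Such a system has at most $r=\lfloor d/2\rfloor$ resonances. There are three results.

First, for fixed $d$ and $K>1$, the complexity is polynomial in $N$. Its degree is $1+\lceil 2r/K\rceil$ whenever $2r/K$ is not an integer. The reason is that two plants may differ by $2r$ modes, and a fraction $1/K$ of these must be driven at resonance simultaneously before the difference rises above the noise.

Second, adaptive experiments can be much shorter, although adaptation does not reduce the diameter for convex balanced model sets [13]. For $1<K<2r/(2r-1)$, it lowers the degree from $1+2r$ to exactly $1+r$.

Third, for $2\le K\le d\le\sqrt N$, we determine the degree uniformly in all three parameters, up to a factor that is polylogarithmic in the degree itself. In that range, this locates within a constant factor the best accuracy obtainable from experiments of polynomial length.

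Several ideas are borrowed. The lower bounds choose a plant at random, as in [2], and one of them uses Gallagher's proof of the large sieve inequality [3]. Lemma 2.2 is a quantitative relative of the Besov space estimates for rational functions [10]; see [1] for other bounds on their $\ell_1$ norms. The random filters in Lemma 2.7 are adapted from sparse Fourier algorithms [6], and their analysis splits a function into peaks and bulk as in [8].

## 2. Problem definition

Let $d\ge2$ and $N\ge4$ be integers, and put $r=\lfloor d/2\rfloor$. The model set $\mathcal M_{d,N}$ consists of the impulse responses $h_t=c^{\mathsf T}A^{t-1}b$, $t\ge1$, where $b,c\in\mathbb R^d$ and $A$ is a real matrix of spectral radius at most $1-1/N$. The eigenvalues $\lambda$ of $A$ are the *poles*, and $1/(1-|\lambda|)$ is the *time constant* of $\lambda$.

Let $U_n$ be the set of real sequences with $|u_t|\le1$ that vanish outside $1\le t\le n$. Applying $u\in U_n$, we observe
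$$y=h*u+\zeta,\qquad \|\zeta\|_\infty\le\delta .$$
The uncertainty set is
$$S(y,u)=\{\phi\in\mathcal M_{d,N}\mid \|y-\phi*u\|_\infty\le\delta\}.$$
We write $D(u)$ for the supremum of its $\ell_1$ diameter over all $h$ and $\zeta$, and define
$$n^*(d,N,K)=\min\{n\mid D(u)\le2K\delta\text{ for some }u\in U_n\}.$$

Let $\mathcal G=\mathcal M_{d,N}-\mathcal M_{d,N}$. Two plants are consistent with a common output exactly when their difference $g$ satisfies $\|g*u\|_\infty\le2\delta$. Since the model set is invariant under scaling,
$$D(u)\le2K\delta\iff \|g\|_1\le K\|g*u\|_\infty\quad\text{for all }g\in\mathcal G. \tag{2.1}$$
In particular, $D(u)\ge2\delta$ for every input.

**Theorem 2.1.** *Fix $d\ge2$ and $K>1$. There are $c,C>0$ such that, for all large $N$:*

(a) $n^*(d,N,K)\ge cN^{1+\lceil2r/K\rceil}$.

(b) $n^*(d,N,K)\le CN^{2+\lfloor2r/K\rfloor}(\log N)^{2d+1}$.

*Consequently, if $2r/K$ is not an integer,*
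$$\lim_{N\to\infty}\frac{\log n^*(d,N,K)}{\log N}=1+\left\lceil\frac{2r}{K}\right\rceil .$$

Logarithms have base 2. The letters $c,C$ denote positive constants that may change from line to line. They are absolute in Lemmas 2.1 and 2.2, in (2.7), and from Theorem 2.3 onward. Elsewhere they may depend on the fixed parameters, but never on $N$.

We begin with two lemmas that are used throughout. An element $g\in\mathcal G$ comes with a list of $2d$ poles, at most $2r$ of which lie in the open upper half-plane. Put
$$G(z)=\sum_{t\ge1}g_tz^t,\qquad \eta=\max_{|z|=1}|G(z)|\le\|g\|_1,\qquad b_\lambda(z)=\frac{z-\bar\lambda}{1-\lambda z}.$$
The function $G/\prod_\lambda b_\lambda$ is analytic on $|z|\ge1$, including at infinity. By the maximum principle and a direct calculation,
$$|G(z)|\le\eta\prod_\lambda|b_\lambda(z)|\quad(|z|\ge1),\qquad |b_\lambda(z)|^2=1+\frac{(1-|\lambda|^2)(|z|^2-1)}{|1-\lambda z|^2}. \tag{2.2}$$

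A *test* is a real sequence $(w_t)_{t\ge1}$ with $\|w\|_\infty\le1$. We write $\langle w,g\rangle=\sum_tw_tg_t$.

**Lemma 2.1.** *There is an integer $T_0\le CN(d+\log N)$ such that $\sum_{t>T_0}|g_t|\le\|g\|_1/(2N^2)$ for every $g\in\mathcal G$. If $w$ is a test and an input contains the block $(w_{T_0},\dots,w_1,0)$, then the value of $g*u$ at the end of the block is within $N^{-2}\|g\|_1$ of $\langle w,g\rangle$.*

**Proof.** On the circle $|z|=1+1/(2N)$ we have $|1-\lambda z|\ge(1-|\lambda|)/2$, so (2.2) gives $|b_\lambda|\le4$. Cauchy's estimate yields $|g_t|\le16^d\eta(1+1/(2N))^{-t}$, which proves the first assertion. The two quantities in the second assertion differ by at most $2\sum_{t>T_0}|g_t|$. □

To *run* a test means to append this block to the input.

Next we show that $g$ has few significant time-frequency coefficients, even when its poles are repeated or clustered. Fix a nonnegative smooth function $\psi$, supported in $[1/2,2]$, such that
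$$\sum_{k\ge0}\psi(t/2^k)=1\quad(t\ge1),\qquad \|\psi^{(q)}\|_\infty\le C^{q+1}(q!)^2\quad(q\ge0).$$
The usual dyadic partition of unity built from $\exp(-1/x)$ has these properties. Choose primes $p_k\in(2^{k+1},2^{k+2})$ and regard
$$f_k(t)=p_k\,\psi(t/2^k)g_t,\qquad 1\le t\le p_k,$$
as a function on $\mathbb Z_{p_k}$. Norms and Fourier coefficients of functions on $\mathbb Z_p$ are taken with respect to the uniform probability measure. Thus
$$\sum_k\|f_k\|_1=\|g\|_1,\qquad \hat f_k(j)=\sum_t\psi(t/2^k)g_t\,\mathrm e^{-\mathrm i\omega_{kj}t},\qquad \omega_{kj}=2\pi j/p_k .$$
Given $0<\tau\le1/2$, call the pair $(k,j)$ *significant* if $|\hat f_k(j)|>\tau\eta$.

**Lemma 2.2.** (a) *There are at most $Cd\log^3(1/\tau)$ significant pairs.*

(b) *There is a number $A_0=A_0(d,\tau)$ such that, for each significant pair, either $2^k\le A_0$ or some pole satisfies*
$$A_0^{-1}2^{-k}\le1-|\lambda|\le|\mathrm e^{\mathrm i\omega_{kj}}-\lambda|\le A_02^{-k}.$$

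**Proof.** Write $T=2^k$ and $\omega=\omega_{kj}$. Then
$$\hat f_k(j)=\frac1{2\pi}\int_{-\pi}^{\pi}G(\mathrm e^{\mathrm i(\theta-\omega)})W(\theta)\,d\theta,\qquad W(\theta)=\sum_t\psi(t/T)\mathrm e^{-\mathrm i\theta t}. \tag{2.3}$$
Repeated integration by parts bounds the Fourier transform of $\psi$ by $C\exp(-c|\xi|^{1/2})$ for $\operatorname{Im}\xi\le0$. Poisson summation then gives
$$|W(\theta)|\le CT\exp\big(-c\sqrt{T|\theta|}\big),\qquad |\operatorname{Re}\theta|\le\pi,\ \operatorname{Im}\theta\le0. \tag{2.4}$$

Let $\ell=C_0\log^2(1/\tau)$, with $C_0$ a large absolute constant. Put $\rho=\ell/T$, $s_\lambda=1-|\lambda|$ and $a_\lambda=|\mathrm e^{\mathrm i\omega}-\lambda|$. Call a pole *near* if $a_\lambda\le4\rho$, and *far* otherwise. We claim that $(k,j)$ is not significant if $T\ge\ell$ and
$$\sum_{\rm far}\rho s_\lambda/a_\lambda^2\le1, \tag{2.5}$$
$$\sum_{\rm near}\sqrt{Ts_\lambda}\le\tau/6. \tag{2.6}$$

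Let $F=G/\prod_{\rm near}b_\lambda$, so that $|F|\le\eta$ on the unit circle. Suppose that $z=\mathrm e^{\mathrm i(\theta-\omega)}$, with $|\theta|\le\rho$ and $\operatorname{Im}\theta\le0$. Then $0\le|z|^2-1\le7\rho$, and $|1-\lambda z|\ge a_\lambda/2$ for far poles. By (2.2) and (2.5), $F$ is analytic at these points and $|F|\le C\eta$ there.

Put $F$ in place of $G$ in (2.3), and deform the segment $[-\rho,\rho]$ into the lower semicircle. By (2.4), the result has modulus at most $C\eta\ell\,\mathrm e^{-c\sqrt\ell}\le\tau\eta/2$.

For $\lambda=|\lambda|\mathrm e^{\mathrm i\phi}$ we have
$$b_\lambda(z)+\mathrm e^{-\mathrm i\phi}=s_\lambda\,\frac{z+\mathrm e^{-\mathrm i\phi}}{1-\lambda z},$$
and the mean square of this function on the circle is at most $4s_\lambda$. Hence $G$ is within $2\eta\sum_{\rm near}\sqrt{s_\lambda}$, in $L^2$, of a unimodular constant times $F$. The mean square of $W$ is at most $2T$. By (2.6), the difference contributes at most $\tau\eta/2$ to (2.3). This proves the claim.

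It remains to count the exceptions. At most $C\ell$ pairs have $T<\ell$.

If (2.5) fails, the function $\Gamma(\theta)=\sum_\lambda s_\lambda|\mathrm e^{\mathrm i\theta}-\lambda|^{-2}$ exceeds $T/(4\ell)$ on the arc $|\theta-\omega|\le\pi/p_k$. For fixed $k$ these arcs do not overlap, and $\Gamma$ has mean at most $2d$. The number of such pairs is therefore at most
$$C\sum_k2^k\operatorname{meas}\{\Gamma>2^k/(4\ell)\}\le C\ell\int_{-\pi}^{\pi}\Gamma\le C\ell d .$$

If (2.6) fails, then $\sum_{\rm near}\min\{1,6\sqrt{Ts_\lambda}/\tau\}\ge1$. A given pole is near for at most $C\ell$ values of $j$ at each scale, and only at scales with $Ts_\lambda\le4\ell$. Summing over dyadic $T$ shows that there are at most $Cd\ell\log(\ell/\tau)$ such pairs. This proves (a).

For (b), failure of (2.5) gives a pole with $16\rho^2<a_\lambda^2<2d\rho s_\lambda$. Failure of (2.6) gives one with $a_\lambda\le4\rho$ and $Ts_\lambda>(\tau/12d)^2$. Since $s_\lambda\le a_\lambda$, the assertion follows in both cases. □

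Let $\tilde g$ be the real part of the sum, over significant pairs, of the sequences
$$\hat f_k(j)\,p_k^{-1}\mathrm e^{\mathrm i\omega_{kj}t}\,\mathbf 1\{2^{k-1}<t<2^{k+1}\}.$$
Summing over all pairs would give $g$, and each term has $\ell_1$ norm at most $|\hat f_k(j)|$. Applying part (a) at the levels $\tau/2,\tau/4,\dots$, we obtain
$$\|g-\tilde g\|_1\le Cd\,\tau\log^3(1/\tau)\,\|g\|_1. \tag{2.7}$$

We now prove Theorem 2.1, starting with the lower bound.

**Lemma 2.3.** *Fix integers $1\le m\le M$ and a number $K>1$ with $(m-1)K<M$. There is $c>0$ with the following property. If $N$ is large, $n\le cN^{1+m}$ and $u\in U_n$, then some sum $g$ of $M$ elements of $\mathcal M_{2,N}$ satisfies $\|g\|_1>K\|g*u\|_\infty$.*

**Proof.** Fix a small $\varepsilon>0$. For $j=1,\dots,M$, put $T_j=\varepsilon^{2j}N$ and $\rho_j=1-1/T_j$. Choose independent uniform frequencies $\omega_j\in[0,2\pi)$, and let
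$$g^j_t=a_j\rho_j^{t-1}\cos(\omega_j(t-1)),\qquad g=\sum_jg^j,$$
where $a_j>0$ is chosen so that $\|g^j\|_1=1$. We have $a_j\le2/T_j$, because $|\cos x|\ge(1+\cos2x)/2$ and $\sum_{s\ge0}\rho_j^s\cos(2\omega_js)\ge0$.

All but $O(\varepsilon)$ of the norm of $g^j$ therefore lies in the range $\varepsilon T_j\le t-1<T_j/\varepsilon$. These ranges are disjoint, so $\|g\|_1\ge M-O(M\varepsilon)$.

Define
$$x_j(t)=\frac1{T_j}\Big|\sum_{s\ge0}\rho_j^s\mathrm e^{\mathrm i\omega_js}u_{t-1-s}\Big| .$$
Then $|(g^j*u)_t|\le\min\{1,2x_j(t)\}$, and Parseval's identity gives $E\,x_j(t)^2\le1/T_j$. By independence, at any given time the probability that $x_j(t)>\varepsilon$ for at least $m$ indices is at most $CN^{-m}$.

There are at most $C(1+n/N)$ multiples of $\lceil\varepsilon T_M\rceil$ in $[0,n+1]$. If $c$ is small and $N$ is large, we can choose the frequencies so that this event occurs at none of them. Since $x_j(t+1)\le x_j(t)+|u_t|/T_j$, at every time at most $m-1$ indices have $x_j(t)>2\varepsilon$. Thus $\|g*u\|_\infty\le m-1+4M\varepsilon$. The lemma follows when $\varepsilon$ is small enough. □

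A sum of $2r$ elements of $\mathcal M_{2,N}$ belongs to $\mathcal G$. Taking $M=2r$ and $m=\lceil2r/K\rceil$, and using (2.1), proves Theorem 2.1(a).

For the upper bound, we need tests that depend on only $m$ of the frequencies of $g$ and capture a fraction $m/2r$ of its norm. The difficulty is that a bounded test also contains harmonics of those frequencies, and these may interact destructively with the other modes. The following lemma will be used to handle all rational relations among the frequencies.

**Lemma 2.4.** *Let $v_1,\dots,v_n$ be nonzero vectors in a rational vector space, let $x_1,\dots,x_n$ be real numbers, and let $\gamma\in[0,1]$. There exist a subspace $F$, spanned by at most $\lceil\gamma n\rceil$ of the vectors, and a set $S\subseteq\{j\mid v_j\in F\}$, with the following properties. The vectors indexed by $S$ are independent, their span contains no $v_j$ with $j\notin S$, and*
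$$\frac{1+\gamma}2\sum_{v_j\in F}x_j+\frac{1-\gamma}2\sum_{j\in S}x_j\ge\gamma\sum_{j=1}^nx_j. \tag{2.8}$$

**Proof.** We may assume $n\ge1$. Let $\bar x$ be the mean of the $x_j$. We prove by induction on $n$ that, for every $\beta\in[0,\gamma n]$, the left side can be made at least $\beta\bar x$ using at most $\lceil\beta\rceil$ vectors. If $\beta=0$ or $\bar x\le0$, take $F=\{0\}$ and $S=\emptyset$.

Otherwise, partition the indices into classes of parallel vectors. Choose a class $J$ whose mean $\bar x_J$ is at least $\bar x$. If $|J|=1$, put $a=1$ and $S_0=J$. If $|J|>1$, put $a=(1+\gamma)/2$ and $S_0=\emptyset$. In both cases $a\ge\gamma$ and $a|J|\ge1$.

The line spanned by the class, together with $S_0$, gives the value $a|J|\bar x_J$. This suffices if $\beta\le a|J|$.

If not, then $\beta'=\beta-a|J|$ lies in $(0,\gamma(n-|J|)]$. Apply the induction hypothesis, with $\beta'$, to the remaining vectors in the quotient by that line. Let $F$ be the preimage of the resulting subspace, and add $S_0$ to the resulting index set. The conditions on $S$ follow from those in the quotient, and at most $\lceil\beta'\rceil+1\le\lceil\beta\rceil$ vectors are used. The value obtained is at least
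$$a|J|\bar x_J+\frac{\beta'}{n-|J|}\big(n\bar x-|J|\bar x_J\big).$$
Since $a\ge\gamma$, this is nondecreasing in $\bar x_J$. It equals $\beta\bar x$ at $\bar x_J=\bar x$. □

**Lemma 2.5.** *Fix $d$, an integer $1\le m\le2r$, and $\varepsilon>0$. There is a set of at most $CN^m(\log N)^{2d}$ tests such that, for every $g\in\mathcal G$, one of them satisfies*
$$\langle w,g\rangle\ge\Big(\frac m{2r}-\varepsilon\Big)\|g\|_1. \tag{2.9}$$

**Proof.** Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, and let $Q$ be a positive integer. A *$Q$-pattern with $\mu$ frequencies* is a sequence
$$t\mapsto\Phi(t/T,\ 2\pi t/q,\ \alpha_1t,\dots,\alpha_\mu t).$$
Here $T\le N$ is a power of two, $q\le Q$ is a positive integer, and the $\alpha_j$ are multiples of $2\pi/T$. The function $\Phi:[0,\infty)\times\mathbb T^{\mu+1}\to[-1,1]$ is $Q$-Lipschitz and vanishes when its first argument exceeds $Q$.

To form a *$Q$-test*, take at most $2d$ such patterns, with at most $m$ frequencies in all. Add them to a $\{0,\pm1\}$-valued sequence supported in $[1,Q]$, and clip the sum to $[-1,1]$.

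The admissible functions $\Phi$ form a compact set in the uniform norm. Hence, for fixed $Q$, the $Q$-tests have an $\varepsilon$-net in $\ell_\infty$ of size at most $CN^m(\log N)^{2d}$. As $\varepsilon$ is arbitrary, it suffices to find one $Q$, independent of $N$ and $g$, such that (2.9) holds for some $Q$-test.

Suppose there is none. Then for each $i$ there are an $N$ and a $g\in\mathcal G$, with $\|g\|_1=1$, for which every $i$-test fails. We suppress the index $i$ and pass to subsequences freely. Limits and boundedness refer to $i\to\infty$. Let $\varepsilon'>0$ be small.

*Step 1: separation of time scales.* We may assume that all time constants, and all their ratios, converge in $[0,\infty]$. Divide the poles with unbounded time constants into groups, two poles being in the same group when their ratio has a finite positive limit.

For each group, choose a power of two $T\le N$ comparable to its time constants. Let $\omega_1,\dots,\omega_\kappa$ be the arguments of its poles in the open upper half-plane, and set $\omega_{\kappa+1}=0$ and $\omega_{\kappa+2}=\pi$. The numbers $\kappa$ may be assumed constant, and they sum to at most $2r$.

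Choose a fixed $\tau$ that makes the error in (2.7) at most $\varepsilon'$. The number of terms of $\tilde g$ is bounded. Those with bounded scale add up to a sequence $g^0$ supported in a fixed interval. By Lemma 2.2(b), each remaining term has scale comparable to the $T$ of some group, and frequency within $O(1/T)$ of some $\pm\omega_j$ of that group.

Pass to limits of the coefficients, the scale ratios and the rescaled frequency offsets, and then smooth the indicator functions. For large $i$, this shows that $g$ is within $3\varepsilon'$ in $\ell_1$ of the sum of $g^0$ and one sequence for each group, of the form
$$T^{-1}H(t/T,t\omega),\qquad H(s,\theta)=\operatorname{Re}\sum_{j=1}^{\kappa+2}A_j(s)\mathrm e^{\mathrm i\theta_j}. \tag{2.10}$$
The functions $A_j$ are smooth, compactly supported in $(0,\infty)$, and independent of $i$.

Let $V$ be the limit of the $\ell_1$ norm of (2.10). Give each of the $\kappa$ upper poles of the group the value $V/\kappa$. Among all groups, select the $m$ most valuable poles, or all of them if there are fewer. Let $\mu$ be the number selected in a given group. Put $\gamma=\mu/\kappa$, with $\gamma=1$ if $\kappa=0$. Then
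$$\sum_{\rm groups}\gamma V\ge\frac m{2r}\sum_{\rm groups}V. \tag{2.11}$$

*Step 2: a test for one group.* Take a Fejér mean, in $\theta$, of $H/\sqrt{H^2+\sigma^2}$, with $\sigma>0$ small and the degree large. This gives a fixed real trigonometric polynomial
$$P(s,\theta)=\sum_{\mathbf n}P_{\mathbf n}(s)\mathrm e^{\mathrm i\mathbf n\cdot\theta},\qquad|P|\le1,$$
with smooth coefficients compactly supported in $(0,\infty)$, for which $PH$ is uniformly as close to $|H|$ as we wish. We may therefore assume that the limits
$$x_j=\lim\frac1T\sum_tP(t/T,t\omega)\operatorname{Re}\big(A_j(t/T)\mathrm e^{\mathrm i\omega_jt}\big)$$
exist and satisfy $\sum_jx_j\ge V-\varepsilon'$.

By a diagonal argument, we may also assume that for each $\mathbf n\in\mathbb Z^{\kappa+2}$ the quantity $T\operatorname{dist}(\mathbf n\cdot\omega,2\pi\mathbb Z)$ either stays bounded or tends to infinity. The vectors of the first kind form a subgroup $\mathcal L$. Let $\mathbf e_j$ be the unit vectors. Summation by parts shows that only the terms with $\mathbf n\in\pm\mathbf e_j+\mathcal L$ contribute to $x_j$.

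Let $v_j$ be the image of $\mathbf e_j$ in $\mathbb Q^{\kappa+2}/\operatorname{span}\mathcal L$. Note that $v_{\kappa+1}=v_{\kappa+2}=0$. Apply Lemma 2.4 to the nonzero $v_j$, with weights $x_j$. It gives a set $S$ and a subspace $F$ spanned by vectors $v_j$, $j\in J$, where $|J|\le\mu$.

Let $\mathcal L_0$ and $\mathcal L_F$ consist of the integer vectors whose images are zero and lie in $F$, respectively. Put
$$\mathcal L_S=\mathcal L_0\oplus\bigoplus_{j\in S}\mathbb Z\mathbf e_j\subseteq\mathcal L_F .$$
Let $\chi$ be the character of $\mathcal L_S$ that equals 1 on $\mathcal L_0$ and $-1$ at each $\mathbf e_j$, $j\in S$. Define
$$P^{+}=\sum_{\mathbf n\in\mathcal L_F}P_{\mathbf n}\mathrm e^{\mathrm i\mathbf n\cdot\theta},\qquad P^{-}=-\sum_{\mathbf n\in\mathcal L_S}\chi(\mathbf n)P_{\mathbf n}\mathrm e^{\mathrm i\mathbf n\cdot\theta}.$$
Restricting Fourier coefficients to a subgroup amounts to averaging over its annihilator. Also, $\chi$ extends to a character of $\mathbb Z^{\kappa+2}$, which acts as a translation in $\theta$. Thus $P^\pm$ are real and bounded by 1.

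Let $x_0=\sum_{v_j=0}x_j$. By the span condition on $S$, we have $\mathbf e_j\in\mathcal L_S$ only if $v_j=0$ or $j\in S$. The inner products of $P^\pm(t/T,t\omega)$ with (2.10) therefore tend, respectively, to
$$x_0+\sum_{0\ne v_j\in F}x_j\qquad\text{and}\qquad-x_0+\sum_{j\in S}x_j .$$
Average these with weights $(1+\gamma)/2$ and $(1-\gamma)/2$. By (2.8), one of them is at least $\gamma\sum_{j\ge1}x_j\ge\gamma V-\varepsilon'$. We keep the corresponding test.

*Step 3: the test is a pattern.* There is a fixed positive integer $q$ such that each of the finitely many $\mathbf n$ occurring in $P^\pm$ satisfies
$$q\mathbf n-\sum_{j\in J}n'_j\mathbf e_j\in\mathcal L$$
for some fixed integers $n'_j$. Let $\alpha_j$ be a multiple of $2\pi/T$ nearest to $\omega_j/q$. Then
$$\mathbf n\cdot\omega=\sum_{j\in J}n'_j\alpha_j+\frac{2\pi b}q+\frac\xi T,$$
where $b\in\mathbb Z$ and $\xi\in\mathbb R$ are bounded. Absorb $\mathrm e^{\mathrm i\xi s}$ into $P_{\mathbf n}(s)$, take the real part of the sum, and clip it to $[-1,1]$. This represents our test as a $Q$-pattern with at most $\mu$ frequencies, where $Q$ is independent of $i$.

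Finally, add $\operatorname{sgn}g^0$ and the tests of all the groups. For large $i$, tests and sequences belonging to different time scales have disjoint supports. By (2.11), the sum is a $Q$-test with $\langle w,g\rangle\ge m/(2r)-O(d\varepsilon')$. For small $\varepsilon'$ and large $i\ge Q$, this is a contradiction. □

Take $m=\lfloor2r/K\rfloor+1$. Then $m\le2r$ and $m/(2r)>1/K$. Choose $\varepsilon<m/(2r)-1/K$ and run all the tests of Lemma 2.5. By Lemma 2.1, the resulting input satisfies (2.1) for large $N$. Its length is at most $CN^{m+1}(\log N)^{2d+1}$, which completes the proof of Theorem 2.1. □

An input fixed in advance has to separate all pairs of plants, which explains the number $2r$. We now consider *adaptive* experiments, in which $u_t\in[-1,1]$ is a function of the earlier measurements and vanishes for $t>n$. Let $n^*_{\rm ad}(d,N,K)$ be the least $n$ for which such an experiment guarantees a diameter of at most $2K\delta$.

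**Theorem 2.2.** *Fix $d\ge2$ and $K>1$. For all large $N$,*
$$cN^{1+\lceil r/K\rceil}\le n^*_{\rm ad}(d,N,K)\le CN^{1+r}(\log N)^{2d+1}.$$
*In particular, if $1<K<2r/(2r-1)$, then*
$$n^*(d,N,K)=N^{1+2r+o(1)},\qquad n^*_{\rm ad}(d,N,K)=N^{1+r+o(1)}.$$

**Proof.** Let $u$ be the input that a successful experiment generates when all measurements are zero. If $\|h*u\|_\infty\le\delta$, both $h$ and $-h$ are consistent with these data. Hence
$$\|h\|_1\le K\|h*u\|_\infty\quad\text{for all }h\in\mathcal M_{d,N}. \tag{2.12}$$
The lower bound follows from Lemma 2.3, with $M=r$ and $m=\lceil r/K\rceil$.

For the upper bound, first run the tests of Lemma 2.5 with $m=1$ and $\varepsilon=1/(8r)$. This takes at most $CN^2(\log N)^{2d+1}$ steps. Choose a plant $h^0$ consistent with the data so far. For large $N$, every other consistent plant satisfies $\|h-h^0\|_1\le8r\delta$.

Apply (2.7) to $g=h-h^0$, with a fixed $\tau$ that makes the error at most $(K-1)\delta/8$. Classify the plants $h$ by the time constants of their poles, rounded down to powers of two, and by the arguments of their poles, rounded to precision $1/N$. Since nonreal poles occur in conjugate pairs, there are at most $CN^r(\log N)^d$ classes.

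The poles of $h^0$ are known. Within each class, Lemma 2.2(b) therefore confines the significant pairs to a set of bounded size. Their coefficients are bounded by $8r\delta$. Rounding these coefficients partitions the consistent plants into at most $CN^r(\log N)^d$ cells, each of diameter at most $(K-1)\delta/2$.

As long as two consistent plants satisfy $\|h-h'\|_1>2K\delta$, run the test $\operatorname{sgn}(h-h')$. At the end of its block, the noiseless outputs of any member of the cell of $h$ and any member of the cell of $h'$ differ by at least
$$(1-N^{-2})2K\delta-(K-1)\delta,$$
which exceeds $2\delta$ for large $N$. Whatever is measured, one of the two cells loses all its members. The number of rounds is thus at most the number of cells, and each round takes $T_0+1$ steps. □

For example, a second-order plant with $1<K<2$ requires $N^{3+o(1)}$ samples in open loop, but only $N^{2+o(1)}$ adaptively.

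The constants in Theorems 2.1 and 2.2 depend on $d$. Moreover, the plants in Lemma 2.3 use a separate time scale for each mode, and only about $\log N$ such scales exist. A different law should therefore be expected when the order grows with $N$. The next theorem covers both situations.

**Theorem 2.3.** *Let $2\le K\le d\le\sqrt N$, and put*
$$\Lambda=\min\{d,\log N\},\qquad \Psi=1+\frac d{K^2}+\frac{\sqrt{d\Lambda}}K .$$
*There are absolute constants $c,C>0$ such that*
$$N^{c\Psi}\le n^*_{\rm ad}(d,N,K)\le n^*(d,N,K)\le N^{C\Psi\log^3(2\Psi)}.$$
*In particular, along any sequence of parameters in this range, either complexity is bounded by a fixed power of $N$ if and only if $K/\sqrt{d\Lambda}$ is bounded away from zero.*

Again we start with the lower bound.

**Lemma 2.6.** *Suppose that $N$ exceeds an absolute constant, $2\le d\le\sqrt N$, and $m$ is an integer with $n+N^2<N^{m/10-1}$. For every $u\in U_n$, some $h\in\mathcal M_{d,N}$ satisfies*
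$$\|h\|_1\ge c\sqrt{d\Lambda},\qquad \|h*u\|_\infty\le C\sqrt{m\min\{m,\Lambda\}}.$$

**Proof.** Put $L=\min\{r,\lfloor(\log N)/4\rfloor\}$ and $q=\lfloor r/L\rfloor$. For $0\le l<L$, let $T_l=2^{-l}N\ge N^{3/4}$ and $\rho_l=1-1/T_l$. Divide the circle into $q$ equal arcs. Independently choose $\omega_{lj}$ uniformly in the $j$-th arc and $\phi_{lj}$ uniformly on the circle. Set
$$h_t=\sum_{l,j}T_l^{-1}\rho_l^{t-1}\cos\big(\omega_{lj}(t-1)+\phi_{lj}\big).$$
This plant has order at most $2Lq\le d$.

For $T_l/2<t-1\le T_l$, the inequalities of Jensen and Khintchine give $E|h_t|\ge c\sqrt q/T_l$. Hence $E\|h\|_1\ge cL\sqrt q\ge c\sqrt{d\Lambda}$. Since $\|h\|_1\le d\le\sqrt N$, the first conclusion holds, with a smaller $c$, with probability at least $1/N$.

Fix $t$ and write
$$(h*u)_t=\sum_{l,j}\operatorname{Re}\big(\mathrm e^{\mathrm i\phi_{lj}}F_l(\omega_{lj})\big),\qquad F_l(\omega)=\frac1{T_l}\sum_{s\ge0}\rho_l^s\mathrm e^{\mathrm i\omega s}u_{t-1-s}.$$
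The mean squares of $F_l$ and $F_l'$ are at most $1/T_l$ and $CT_l$, respectively. On each arc, $|F_l|^2$ is at most its average plus the integral of $2|F_lF_l'|$. With $x_{lj}=|F_l(\omega_{lj})|$, it follows that
$$\sum_jx_{lj}^2\le C\quad\text{for each }l,\qquad \sum_{l,j}E\,x_{lj}^2\le\sum_l\frac q{T_l}\le N^{-1/4}. \tag{2.13}$$

Call a term large if $x_{lj}>N^{-1/16}m^{-1/2}$. The expected number of large terms is at most $mN^{-1/8}$. By independence, the probability of having $m$ or more is at most $(\mathrm eN^{-1/8})^m$. If there are fewer, they occupy at most $\min\{m,L\}$ scales. By (2.13) and Cauchy–Schwarz, they then contribute at most $C\sqrt{m\min\{m,L\}}$.

Replace the large terms by zero. The resulting variables are independent and centered. By Bernstein's inequality, their sum exceeds $\sqrt m$ in modulus with probability at most $2\exp(-mN^{1/16}/3)$.

The required output bound thus fails at time $t$ with probability at most $N^{-m/10}$. For $t>n+N^2$, the output is at most $r\mathrm e^{-N}\le1$. A union bound over the other times gives a failure probability below $1/N$, so both conclusions hold for some $h$. □

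Applying (2.12) to $h_t=(1-1/N)^{t-1}$ gives $n^*_{\rm ad}\ge N/K\ge\sqrt N$. This proves the lower bound of Theorem 2.3 when $\Psi$ is below any given absolute constant.

Otherwise $N$ is large, because $\Psi\le1+d$. Take $m=\lfloor c_1\Psi\rfloor$, with $0<c_1<1/3$. Then $m\le3c_1\max\{d/K^2,\sqrt{d\Lambda}/K\}$, and so
$$m\min\{m,\Lambda\}\le3c_1d\Lambda/K^2 .$$
For small $c_1$, the conclusion of Lemma 2.6 is incompatible with (2.12). Therefore $n^*_{\rm ad}\ge N^{m/10-1}-N^2\ge N^{c\Psi}$.

The upper bound rests on a filter that passes about $1/D$ of the frequencies but retains at least a constant times $1/\sqrt D$ of the $L^1$ norm, unless a single Fourier coefficient is already that large.

**Lemma 2.7.** *Let $p$ be a prime and $1\le D\le p$. There is a random convolution operator $\Pi$ on $\mathbb Z_p$, taking at most $p^6$ values, such that $\Pi$ and its adjoint are contractions in the supremum norm, and the following hold for every $f:\mathbb Z_p\to\mathbb C$.*

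(a) *The events that the Fourier multiplier of $\Pi$ is nonzero at $j$, for $j\in\mathbb Z_p$, are pairwise independent and have probability at most $C/D$.*

(b) $c\|f\|_2^2/D\le E\|\Pi f\|_2^2\le C\|f\|_2^2/D$.

(c) $\|f\|_1\le C\sqrt D\,\big(E\|\Pi f\|_1+\|\hat f\|_\infty\big)$.

**Proof.** Write $e_p(x)=\exp(2\pi\mathrm ix/p)$, and represent residues by integers of least modulus. Let $Q=D^{1/3}$, and let $I$ be an interval of $\lceil p/Q\rceil$ residues. The Fejér weights
$$\varphi(y)=\frac1{p|I|}\Big|\sum_{j\in I}e_p(jy)\Big|^2$$
sum to 1 and satisfy
$$\varphi(y)\le CQ^{-1}(1+|y|/Q)^{-2},\qquad \varphi(y)\ge c/Q\quad\text{for }|y|\le Q/4. \tag{2.14}$$
For $\mathbf y\in\mathbb Z_p^3$, let $\varphi(\mathbf y)=\varphi(y_1)\varphi(y_2)\varphi(y_3)$. Choose $\mathbf a,\mathbf b\in\mathbb Z_p^3$ independently and uniformly, and define
$$\Pi f(x)=\sum_{\mathbf y}\varphi(\mathbf y)\,e_p(\mathbf b\cdot\mathbf y)\,f(x+\mathbf a\cdot\mathbf y).$$
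This operator and its adjoint are contractions in every $L^q$ norm. The multiplier is nonzero at $j$ exactly when $\mathbf b+j\mathbf a\in(I-I)^3$, which proves (a).

Put $Z_f=\Pi f(x)$, with $x$ uniform and independent of $\mathbf a,\mathbf b$. Averaging over $\mathbf b$ gives $E|Z_f|^2=\|f\|_2^2\sum_{\mathbf y}\varphi(\mathbf y)^2$. Thus (b) follows from (2.14).

For (c), we first show that
$$E|Z_f|^4\le C\|f\|_2^2\left(\frac{\|\hat f\|_\infty^2}{D}+\frac{\|f\|_2^2}{D^2}+\frac{\|f\|_\infty^2}{D^3}\right). \tag{2.15}$$
For $z,z'\in\mathbb Z_p$, set
$$\nu(z,z')=\sum_y\varphi(y)\varphi(y+z)\varphi(y+z')\varphi(y+z+z').$$
By (2.14), $\varphi(y)\varphi(y+z)\le CQ^{-1}(1+|z|/Q)^{-2}(\varphi(y)+\varphi(y+z))$. Applying this to both pairs of factors, and using symmetry in $z,z'$, gives
$$\nu(z,z')\le CQ^{-3}\big(1+|(z,z')|/Q\big)^{-4}. \tag{2.16}$$
Averaging over $\mathbf b$ expresses $E|Z_f|^4$ as the sum, over $\mathbf z,\mathbf z'\in\mathbb Z_p^3$ and with weights $\prod_i\nu(z_i,z_i')$, of
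$$E\Big[f(x)\,\overline{f(x+\mathbf a\cdot\mathbf z)}\;\overline{f(x+\mathbf a\cdot\mathbf z')}\,f(x+\mathbf a\cdot\mathbf z+\mathbf a\cdot\mathbf z')\Big].$$

If $\mathbf z,\mathbf z'$ are linearly independent, this expectation equals $\sum_j|\hat f(j)|^4\le\|\hat f\|_\infty^2\|f\|_2^2$. By (2.16), the total weight is at most $C/D$.

If both vectors vanish, the expectation is $\|f\|_4^4\le\|f\|_\infty^2\|f\|_2^2$, and the weight is at most $C/D^3$.

In the remaining case, the four points split into two pairs, each consisting of independent uniform points. The expectation is then at most $\|f\|_2^4$ in modulus, by Cauchy–Schwarz. We must show that the total weight is at most $C/D^2$.

In this case the three pairs $(z_i,z_i')$ lie on one of the $p+1$ lines $\ell$ through the origin of $\mathbb Z_p^2$. Let $\nu_\ell$ be $Q^3$ times the sum of $\nu$ over $\ell\setminus\{0\}$. By (2.16), $\sum_\ell\nu_\ell\le CQ^2$.

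Each line lifts to a sublattice of $\mathbb Z^2$ of determinant $p$. If its shortest nonzero vector has length $l_\ell$, it has at most $C(R/l_\ell+R^2/p)$ nonzero points within radius $R$. Summing (2.16) over dyadic radii gives
$$\nu_\ell\le C(Q/l_\ell+Q^2/p).$$
Shortest vectors have length less than $p$, so distinct lines have distinct shortest vectors. Therefore
$$\sum_\ell\nu_\ell^3\le CQ^3\sum_{0\ne v\in\mathbb Z^2}|v|^{-3}+CQ^6/p^2\le CQ^3 .$$
Since $Q^3\nu(0,0)\le C$, the weight in question is at most $CQ^{-9}\sum_\ell(\nu_\ell+\nu_\ell^3)\le C/D^2$. This proves (2.15).

Now put $\Delta=E|Z_f|+\|\hat f\|_\infty$. As a function of $\mathbf b$, the variable $Z_f$ has Fourier coefficients $\varphi(\mathbf y)f(x+\mathbf a\cdot\mathbf y)$. Hence
$$E|Z_f|\ge E\max_{\mathbf y}\varphi(\mathbf y)|f(x+\mathbf a\cdot\mathbf y)|.$$
At least $cD$ of the weights are at least $c/D$, and the points $x+\mathbf a\cdot\mathbf y$ are pairwise independent. The second moment inequality, applied at each level $s$, yields
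$$\Delta\ge c\int_0^\infty\min\{1/D,\Pr(|f|>s)\}\,ds. \tag{2.17}$$

Let $s_0$ be the least $s\ge0$ with $\Pr(|f|>s)\le1/D$. Write $f=f_0+f_1$, where $f_0$ is obtained by truncating the modulus of $f$ at $s_0$. The integral in (2.17) equals $s_0/D+\|f_1\|_1$. Consequently,
$$\|f_1\|_1\le C\Delta,\qquad\|f_0\|_\infty\le CD\Delta,\qquad\|\hat f_0\|_\infty+E|Z_{f_0}|\le C\Delta .$$

Let $\sigma=\|f_0\|_2/\sqrt D$. If $\sigma>\Delta$, then (2.15) gives $E|Z_{f_0}|^4\le C\sigma^4$. By (b) and Hölder's inequality,
$$c\sigma^2\le(E|Z_{f_0}|)^{2/3}(E|Z_{f_0}|^4)^{1/3}\le C\Delta^{2/3}\sigma^{4/3}.$$
Thus $\sigma\le C\Delta$ in every case, and $\|f\|_1\le\|f_1\|_1+\|f_0\|_2\le C\sqrt D\,\Delta$. □

We now construct the input for Theorem 2.3. Let $L$ be the least integer with $2^L\ge T_0$. Then $L\le C\log N$, and $p_k\le N^C$ for $k\le L$. Only these scales will be used. Let $\varepsilon\le1/8$ be a small absolute constant, to be chosen at the end, and put $D=(\varepsilon K)^2$.

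Consider $g\in\mathcal G$ with $\|g\|_1=1$. By Lemma 2.1,
$$\sum_{k\le L}\|f_k\|_1\ge1-N^{-2}. \tag{2.18}$$
Write $f_k=f_k'+f_k''$, where $f_k'$ consists of the $s_k$ significant Fourier terms. Put $s=\sum_ks_k$ and $\beta_k=\|\hat f_k\|_\infty$.

Group the insignificant coefficients by the dyadic size of their modulus. A group of $n'$ coefficients, each of modulus at most $a$, contributes at most $a\sqrt{n'\min\{n',L+1\}}$ to $\sum_k\|f_k''\|_2$. Lemma 2.2(a) therefore gives
$$R:=\sum_{k\le L}\|f_k''\|_2\le C\tau\log^3(1/\tau)\,\eta\sqrt{d\Lambda}.$$
Choose $\tau=\tau_0\Psi^{-2}$, with $\tau_0$ small and depending only on $\varepsilon$. Since $\tau\log^3(1/\tau)\le C\sqrt\tau$ and $\sqrt{d\Lambda}\le K\Psi$, we get
$$R\le\varepsilon^2K\eta,\qquad s\le C_\varepsilon d\log^3(2\Psi). \tag{2.19}$$
We can thus fix a positive integer $m\le C_\varepsilon\Psi\log^3(2\Psi)$, independent of $g$, such that
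$$m\ge C_1s/D,\qquad m\sqrt D\ge\sqrt{s\min\{s,L+1\}}. \tag{2.20}$$
Here $C_1\ge1$ is at least twice the constant in Lemma 2.7(a).

Let $M$ be a sufficiently large fixed power of $N$. The family $\mathcal W$ consists of the sinusoids $\cos(\omega t+\phi)$, with $\omega,\phi\in(2\pi/M)\mathbb Z$, and of all sequences
$$w_t=\operatorname{Re}\sum_{k\in J}\psi(t/2^k)\,(\Pi_k^*\operatorname{sgn}P_k)(t). \tag{2.21}$$
Here $J\subseteq\{0,\dots,L\}$ has at most $m$ elements. Each $\Pi_k$ is the identity or, if $1\le D\le p_k$, a value of the operator in Lemma 2.7. The $P_k$ are trigonometric polynomials on $\mathbb Z_{p_k}$, with at most $m$ terms in all, whose coefficients lie in $M^{-1}(\mathbb Z+\mathrm i\mathbb Z)$ and have modulus at most 2. We use $\operatorname{sgn}z=z/|z|$ and $\operatorname{sgn}0=0$.

Every member of $\mathcal W$ is a test, and $|\mathcal W|\le N^{Cm}$. Put
$$\Theta=\max_{w\in\mathcal W}|\langle w,g\rangle|+N^{-2}.$$
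The sinusoids, together with Lemma 2.1, give $\eta\le\Theta$. Taking each $\Pi_k$ to be the identity and each $P_k$ to be a single term gives
$$\sum_{k\in J}\beta_k\le\Theta\qquad\text{whenever }|J|\le m. \tag{2.22}$$
In general, the inner product of (2.21) with $g$ is at least $\sum_{k\in J}(\|P_k\|_1-\|\Pi_kf_k-P_k\|_1)$. Taking $P_k$ to be a rounding of $\Pi_kf_k'$ gives
$$\sum_{k\in J}\big(\|\Pi_kf_k'\|_1-\|\Pi_kf_k''\|_1\big)\le\Theta, \tag{2.23}$$
provided that $|J|\le m$ and the $\Pi_kf_k'$ have at most $m$ terms in all. In each of these bounds, the term $N^{-2}$ absorbs the rounding errors.

We distinguish two cases.

(a) Suppose that $D<1$, so that $K<1/\varepsilon$. Then $m\ge s$ and $R\le\varepsilon\Theta$. Apply (2.23), with identity operators, to all scales with $s_k>0$. Together with (2.18), this gives
$$1-N^{-2}\le\Theta+2R\le\tfrac54\Theta .$$
Since $N\ge4$ and $K\ge2$, we obtain $\Theta\ge3/4\ge1/K+2N^{-2}$.

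(b) Suppose that $D\ge1$. First consider a scale with $s_k\ge D$. There are at most $m$ such scales, and each has $p_k\ge D$.

Let $Y$ be the number of significant frequencies passed by the random filter. By Lemma 2.7(a), $\operatorname{Var}Y\le EY$ and $2EY\le C_1s_k/D$. Hence
$$E\big[Y\,\mathbf 1\{Y>2EY\}\big]\le2\operatorname{Var}Y/EY\le2 .$$
Since $\|\Pi f_k'\|_1\le Y\beta_k$, the event $Y>2EY$ contributes at most $2\beta_k$ to $E\|\Pi f_k'\|_1$.

Now apply Lemma 2.7(c) to $f_k'$ and Lemma 2.7(b) to $f_k''$. It follows that some filter $\Pi_k$, passing at most $C_1s_k/D$ significant frequencies, satisfies
$$\|f_k\|_1\le C\sqrt D\,\Big[\big(\|\Pi_kf_k'\|_1-\|\Pi_kf_k''\|_1\big)_++\beta_k\Big]+C\|f_k''\|_2 .$$
By (2.20), (2.22) and (2.23), these scales contribute at most $C\sqrt D\,\Theta+CR$ to the sum in (2.18).

For a scale with $s_k<D$, use instead
$$\|f_k\|_1\le\sqrt{s_k}\,\beta_k+\|f_k''\|_2 .$$
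By (2.22), the $m$ such scales with the largest $\beta_k$ (or all of them, if there are fewer) contribute at most $\sqrt D\,\Theta$ to $\sum\sqrt{s_k}\,\beta_k$. The others have $\beta_k\le\Theta/m$. By (2.20), they contribute at most
$$\frac\Theta m\sqrt{s\min\{s,L+1\}}\le\sqrt D\,\Theta .$$

Combining these estimates with (2.18) and (2.19), we obtain $1-N^{-2}\le C\varepsilon K\Theta$, where $C$ does not depend on $\varepsilon$. Fix $\varepsilon$ so that $C\varepsilon\le1/2$. Since $2\le K\le\sqrt N$,
$$\Theta\ge2(1-N^{-2})/K\ge1/K+2N^{-2}.$$

In both cases, some $w\in\mathcal W$ has $|\langle w,g\rangle|\ge1/K+N^{-2}$. By Lemma 2.1, running every test in $\mathcal W$ produces an input that satisfies (2.1). Its length is $(T_0+1)|\mathcal W|\le N^{C\Psi\log^3(2\Psi)}$. This proves Theorem 2.3. □

## 3. Conclusions

For plants of fixed order and any fixed $K>1$, long memory makes worst-case $\ell_1$ identification only polynomially more expensive. The degree is the step function $1+\lceil2r/K\rceil$, away from the points where $2r/K$ is an integer. Near the optimal accuracy, adaptation reduces it from $1+2r$ to $1+r$. For $2\le K\le d\le\sqrt N$, experiments of polynomial length reach an accuracy factor of order $\sqrt{d\min\{d,\log N\}}$ and no better, whether or not they are adaptive.

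These results concern the length of the experiment. They do not provide an efficient way to compute a consistent model, and the constants in the upper bounds of Theorems 2.1 and 2.2 come from a compactness argument. Three questions remain open: the open-loop degree when $2r/K$ is an integer, the exact adaptive degree for all $K$, and whether the factor $\log^3(2\Psi)$ in Theorem 2.3 can be removed.
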